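# SUFFIX-RESAMPLING MCMC THAT MIXES CAN BE REPLACED BY BATCHED ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power Sampling improves the reasoning of a base language model by running a Markov chain that repeatedly regenerates a suffix of the response. Recent experiments found that best-of-N sampling does about as well, which raises the question of whether the chain is needed. We answer this question for chains that mix. Consider any model on sequences of $T$ bits, any positive reweighting of it, and any suffix-resampling chain for that target with mixing time at most $\tau$. For every integer $k\ge1$ we give an algorithm that, given $\tau$, samples the target to total variation error $\varepsilon$ using $\tau^{1+1/k}(T/\varepsilon)^{O(k)}$ expected rollouts in $3T^k$ parallel rounds. The number of rounds does not depend on $\tau$, and no process reward model is used. For $k=1$ the algorithm is a single left-to-right pass that scores prefixes by a soft form of best-of-N. We also prove worst-case lower bounds for Power Sampling itself. Plain best-of-N can need exponentially many samples when the chain mixes in $O(T^3)$ steps. Left-to-right methods can need $\tau^2$ rollouts, and arbitrary methods can need $\tau$, up to logarithmic factors. Thus, up to polynomial factors in $T$, a mixing chain has an exactly quadratic worst-case advantage over left-to-right sampling, and nesting removes all but an arbitrarily small power of it.

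## 1 INTRODUCTION

Some of the reasoning ability gained from reinforcement learning can be recovered by sampling the base model differently. Karan & Du (2026) target the annealed distribution, proportional to $p(x)^\alpha$, with a Metropolis-Hastings chain. Each step cuts the current response, generates a new suffix, and accepts or rejects it. The method needs no training, but every step must wait for the previous one.

Anonymous (2026) found that a single batch suffices to obtain similar accuracy: draw $N$ responses and return the one with the lowest surprisal per token. To explain this, they construct distributions on which no algorithm querying sequence probabilities finds a mode much faster than independent sampling. They then ask whether real models have additional structure, and observe that the surprisal of prefixes carries a useful signal.

A worst-case construction cannot show that the chain is dispensable, because it describes a model on which every method is slow. The models that matter for this comparison are those on which the chain is fast. This leads to the following question:

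*If MCMC mixes quickly on a given model, must batched sampling also succeed on that model?*

We show that it must, provided that batches may be restarted from prefixes. A *rollout* is one completion of a prefix, and a *round* is one parallel batch of rollouts. A chain run for $\tau$ steps uses $\tau$ of each. Our contributions are as follows.

- **A replacement for every mixing chain.** If some suffix-resampling chain mixes in $\tau$ steps, then one algorithm, given $\tau$, samples its target with $\tau^{1+1/k}(T/\varepsilon)^{O(k)}$ expected rollouts in $3T^k$ rounds (Theorem 4.1). The chain may use any cut rule and any acceptance rule that preserve the target. Nothing else is assumed about the model.
- **One batch is not enough.** On some models Power Sampling mixes in $O(T^3)$ steps, while any sampler with polynomially many rollouts needs $\Omega(T/\log T)$ rounds. Best-of-N needs $2^{\Omega(T)}$ samples on these models (Theorem 5.1).
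- **The exact price of never going back.** With $k=1$ our algorithm moves only from left to right and uses $\tau^2\,\mathrm{poly}(T/\varepsilon)$ rollouts. The exponent $2$ is optimal for left-to-right algorithms, even with rollout lookahead. The limiting exponent $1$ is optimal for all algorithms (Theorem 5.2).

These results compare our algorithm with a chain that has converged. They do not simulate a short run that is still far from its target.

## 2 Related Work

Suffix resampling has been used for annealed targets (Karan & Du, 2026) and for reward-weighted targets (Faria & Smith, 2025). Zhou et al. (2026) place cuts at uncertain tokens and bound the mixing time in a stylized model of reasoning. Azizi et al. (2026) and Ji et al. (2026) reduce latency by using particles and lookahead instead of a chain. Talwar et al. (2026) find that these samplers do not converge at practical budgets, and that best-of-N with periodic resampling recovers most of their gains.

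The closest theory concerns sampling with an approximate value function. Rohatgi et al. (2025) analyze a backtracking chain, following Sinclair & Jerrum (1989). Zhu & Lu (2026) and Golowich et al. (2026) analyze Sequential Monte Carlo. The latter assume token-level coverage and an accurate process reward model. They also couple the backtracking chain with a particle method, and prove a lower bound for particle filters without lookahead. In our setting no value function is supplied, and the main task is to build one from the fact that a chain mixes. We know of no earlier guarantee for a batched sampler under this hypothesis alone.

Other work studies the limits of inference-time search. Huang et al. (2024) analyze best-of-N with likelihood as the reward, and Azarmehr et al. (2026) show that rewinding can give exponential savings. Prefetching parallelizes a general chain by speculating on its accept and reject decisions (Brockwell, 2006; Angelino et al., 2014). Our algorithm does not reproduce the trajectory of the chain.

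Several components of the algorithm are classical. These include weighted exploration of a tree (Knuth, 1975; Aldous & Vazirani, 1994), pruning without duplication (Fearnhead & Clifford, 2003), lookahead (Lin et al., 2013), and nesting (Cazenave, 2009; Naesseth et al., 2015). What we add is the link to mixing, and a budget rule that stops the overhead in $\tau$ from multiplying across levels of nesting. Our round lower bound uses the LeadingOnes function (Droste et al., 2002) and a round-by-round argument in the style of Karp et al. (1988).

## 3 Background and Preliminaries

Sequences belong to $\{0,1\}^T$, where $T\ge2$. For a larger vocabulary, write each token in binary and pad finished responses, so that $T$ counts bits. We identify a prefix with its set of completions. We write $v\preceq u$ if $u$ extends $v$, and $x\wedge y$ for the longest common prefix of $x$ and $y$.

### 3.1 Targets and Rollouts

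Let $q$ be an autoregressive proposal distribution and let $w$ be a positive weight on its support. We consider only prefixes with $q(u)>0$. The target is $\pi(x)=q(x)w(x)/Z$. The *value* of a prefix is

$$V(u)=\mathbb E_{x\sim q(\cdot\mid u)}\,w(x),\qquad\text{so that}\qquad Z=V(\emptyset),\quad \pi(u)=q(u)V(u)/Z. \tag{1}$$

For Power Sampling, $q$ is the base model $p$ at temperature $1/\alpha$, and $w=p^\alpha/q$. One may also take $q=p$, in which case $w=p^{\alpha-1}$ is a decreasing function of surprisal.

A *rollout from $u$* returns a sample $x\sim q(\cdot\mid u)$, its weight, and the next-bit probabilities along it. A rollout from a complete sequence simply evaluates that sequence. The rollouts in one *round* are chosen before any of their results are seen.

### 3.2 Resampling Chains

**Definition 3.1.** A *resampling chain* for $\pi$ is a stationary process $X_0,X_1,\dots$ with marginal $\pi$ such that, for every $y$,

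$$\Pr[X_{i+1}=y\mid X_0,\dots,X_i]\le q(y\mid X_i\wedge y). \tag{2}$$

It *decorrelates in $\tau$ steps* if every prefix $u$ satisfies

$$\Pr[X_0\notin u,\ X_\tau\in u]\ge\tfrac12\,\pi(u)\,(1-\pi(u)). \tag{3}$$

Any procedure that chooses a cut, regenerates the suffix from $q$, and then accepts or rejects satisfies (2). Indeed, a move from $x$ to $y\ne x$ requires cutting at some $v\preceq x\wedge y$, and $q(y\mid v)\le q(y\mid x\wedge y)$. Reversibility is not required.

Condition (3) is implied by mixing. Suppose that after $\tau$ steps a Markov chain is within total variation distance $1/4$ of $\pi$ from every start. Then the probabilities of $X_\tau\in u$ given $X_0\in u$ and given $X_0\notin u$ differ by at most $1/2$. Their weighted average is $\pi(u)$, so the second is at least $\pi(u)/2$. This is (3).

The *Power Sampling chain* keeps a prefix of uniformly random length in $\{0,\dots,T-1\}$ and completes it to $y$. It moves from $x$ to $y$ with probability $\min\{1,w(y)/w(x)\}$.

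## 4 Sampling Without the Chain

Our algorithm grows a beam of prefixes, scores them, and prunes at random. The simplest score for a prefix is the mean weight of $N$ rollouts from it. This is a soft form of best-of-N, since the mean lies within a factor $N$ of the best weight. A more refined score comes from running the whole procedure again below that prefix.

Fix integers $\tau,k\ge1$ and an error $\varepsilon\in(0,1)$. Set

$$\Lambda=\lceil\tau^{1/k}\rceil,\quad \eta=\frac\varepsilon5,\quad \delta=\frac{\eta^3}{6T},\quad m=\Big\lceil\log_2\frac{2T}{\delta\eta}\Big\rceil,\quad \Gamma=8Tm\Lambda,\quad K=\frac{\Gamma T}{\delta\eta}. \tag{4}$$

Each prefix in the beam has an importance weight $r$, a budget $b$, a score $s$, and a survival probability $\rho$.

---

**Algorithm 1** Nested Prefix Sampling

$\mathrm{Est}_j(v,n)$: If $v$ is complete, return $w(v)$. Otherwise return the mean of $m$ independent runs of $\mathrm{Pass}_j(v,n)$.

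$\mathrm{Pass}_0(v,n)$: Return the mean weight of $\lceil8n\rceil$ rollouts from $v$.

$\mathrm{Pass}_j(v,n)$, for $j\ge1$ and $\ell=\Lambda^j$:

1. Keep $v$, with $r(v)=\rho(v)=1$ and $b(v)=n+\ell$.
2. For $t=|v|+1,\dots,T$:
   - Let the *candidates* $C_t$ be the children of the kept prefixes of length $t-1$.
   - For $u\in C_t$ with parent $u^-$, set
   $$r(u)=\frac{q(u\mid u^-)}{\rho(u^-)}\,r(u^-),\qquad b(u)=\frac{q(u\mid u^-)}{\rho(u^-)}\,b(u^-)+\ell.$$
   - In parallel, compute $s(u)=r(u)\cdot\mathrm{Est}_{j-1}(u,\,8b(u)/\delta)$. Let $S_t=\sum_{u\in C_t}s(u)$.
   - Keep each candidate independently with probability $\rho(u)=\min\{1,\ \tfrac14+Ks(u)/S_t\}$.
3. Return the mean of $S_{|v|+1},\dots,S_T$.

**Output:** Run $\mathrm{Pass}_k(\emptyset,1)$ and output $x\in C_T$ with probability $s(x)/S_T$. If $C_T$ is empty, output any earlier rollout.

---

**Theorem 4.1** (Replacing a Mixing Chain). *Algorithm 1 uses at most $3T^k$ rounds and $\tau^{1+1/k}(T/\varepsilon)^{O(k)}$ rollouts in expectation. If some resampling chain for $\pi$ decorrelates in $\tau$ steps, then its output is within total variation distance $\varepsilon$ of $\pi$.*

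The algorithm is never told which chain this is. The idea of the proof is that a chain which forgets its prefix in $\tau$ steps accounts for most prefixes' mass through visits of length at most $\tau$. The first $\tau/\Lambda$ steps of those visits then account for about a $1/\Lambda$ share. A score that detects this share is good enough if the beam is $\Lambda$ times wider. Detecting the share is the same problem on a shorter time scale. After $k$ reductions the visits have length one, and ordinary rollouts detect them.

### 4.1 Bias and Cost

**Proposition 4.1.** *In $\mathrm{Pass}_j(v,n)$ with $j\ge1$, every $u\succ v$ satisfies*

$$\mathbb E\big[s(u)\mathbf 1\{u\in C_{|u|}\}\big]=q(u\mid v)V(u).$$

*Hence $\mathbb E S_t=V(v)$, and all estimates are unbiased. The round and rollout bounds of Theorem 4.1 hold on every model.*

*Proof.* Dividing by the survival probabilities gives $\mathbb E[r(u)\mathbf 1\{u\in C_{|u|}\}]=q(u\mid v)$. By induction on $j$, the estimate at $u$ has conditional mean $V(u)$ whatever budget it receives. This proves the first claim.

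At each depth we spend one round reading the next-bit probabilities of the kept prefixes. The round counts therefore satisfy $R_0=1$ and $R_j\le T(1+R_{j-1})$, so $R_j\le3T^j$.

The expected number of kept prefixes of length $t$ is at most $\mathbb E|C_t|/4+K$. Each has at most two children, so $\mathbb E|C_t|\le4K$ by induction. Pruning and branching preserve the expected total budget, and each candidate adds $\ell$. Thus

$$\mathbb E\sum_{u\in C_t}b(u)\le n+5KT\ell.$$

Put $\kappa=K/\Lambda$ and $B=48m\kappa T^2/\delta$. Both are $(T/\varepsilon)^{O(1)}$ and independent of $\tau$. We claim that for $n\ge1$, the expected cost of $\mathrm{Est}_j(v,n)$ is at most $B^{j+1}(n+\Lambda^{j+1})$. For $j=0$ the cost is at most $9mn$. For $j\ge1$, induction bounds it by

$$mT\Big(4K+B^j\Big[\frac8\delta\,(n+5KT\Lambda^j)+4K\Lambda^j\Big]\Big)\le B^{j+1}(n+\Lambda^{j+1}).$$

Take $j=k$ and $n=1$, and use $\Lambda\le2\tau^{1/k}$. □

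### 4.2 Excursions

We next describe the visits of a chain to a prefix in a form that can be restricted to longer prefixes.

**Definition 4.1.** An *$(\ell,\lambda)$-excursion at $v$* is a nonnegative function $\mu$ on nonempty tuples $\omega=(x_1,\dots,x_i)$ of sequences in $v$. It vanishes for $i>\ell$ and satisfies:

- **(E1)** $\mu(x)\le\lambda q(x)$ on tuples of length one.
- **(E2)** $\mu(\omega,y)\le\mu(\omega)\,q(y\mid x_i\wedge y)$ for all $y$, and $\sum_y\mu(\omega,y)\le\mu(\omega)$.
- **(E3)** The total mass $\nu(x)$ of tuples ending at $x$ is at most $q(x)w(x)$.

For $u\succeq v$ put $g(u)=\nu(u)/q(u)$. The *yield* of the excursion is $g(v)$.

Thus $\lambda$ bounds the rate of entry, and the yield is the part of $V(v)$ that the visits account for. By (E2), the total mass of tuples of length $i$ is nonincreasing in $i$. Consequently, discarding tuples longer than $\ell'\le\ell$ leaves an $(\ell',\lambda)$-excursion with at least an $\ell'/\ell$ fraction of the yield. We call this *truncation*.

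**Lemma 4.1** (Chains Give Excursions). *Suppose a resampling chain decorrelates in $\tau$ steps. For every integer $\ell\ge1$, each prefix $u$ with $\pi(u)<1$ has an $(\ell,\lambda_u)$-excursion with*

$$\text{yield}\ \ge\ \min\Big\{1,\frac\ell\tau\Big\}\frac{(1-\pi(u))V(u)}2,\qquad \lambda_u=\min\Big\{\sum_{u'\prec u}V(u'),\ \frac{1-\pi(u)}{\pi(u)}V(u)\Big\}.$$

*Proof.* For $i\le\tau$ and $y_1,\dots,y_i\in u$, define

$$\mu(y_1,\dots,y_i)=Z\Pr[X_0\notin u,\ X_1=y_1,\dots,X_i=y_i].$$

Condition (2) gives (E2). It also gives

$$\mu(y)\le q(y)\sum_{x\notin u}\frac{Z\pi(x)}{q(x\wedge u)}.$$

Grouping terms by $u'=x\wedge u$ and using (1) bounds the sum by $\sum_{u'\prec u}V(u')$. Using $q(x\wedge u)\ge q(u)$ instead bounds it by $Z(1-\pi(u))/q(u)$. These are the two bounds in $\lambda_u$, so (E1) holds.

By stationarity we may shift each tuple to end at time $\tau$. Different lengths then correspond to different times of the last visit outside $u$. Hence

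$$\nu(x)=Z\Pr[X_\tau=x,\ \text{and } X_i\notin u\text{ for some }0\le i<\tau]\le Z\pi(x),$$

which is (E3). By (3), $\nu(u)\ge Z\pi(u)(1-\pi(u))/2$. Divide by $q(u)$, and truncate if $\ell<\tau$. □

**Lemma 4.2** (Restriction). *Let $\mu$ be a $(\Lambda\ell',\lambda)$-excursion at $v$. Every $u\succ v$ has an $(\ell',\lambda')$-excursion of yield at least $g(u)/\Lambda$, where*

$$\lambda'=\lambda+\sum_{v\preceq u'\prec u}g(u').$$

*Proof.* For $y_1,\dots,y_i\in u$, let $\mu'(y_1,\dots,y_i)=\sum_\omega\mu(\omega,y_1,\dots,y_i)$. Here $\omega$ ranges over the empty tuple and all tuples that end outside $u$. Condition (E2) is preserved by summation. Also,

$$\mu'(y)\le\lambda q(y)+\sum_{x\in v\setminus u}\nu(x)\frac{q(y)}{q(x\wedge u)}\le\lambda' q(y),$$

which is (E1). Each tuple ending in $u$ splits uniquely after its last entry outside $u$, if it has one. Thus $\mu'$ has the same $\nu$ on $u$ as $\mu$ does. It therefore satisfies (E3) and has yield $g(u)$. Truncate to length $\ell'$. □

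### 4.3 Finding Excursions in Parallel

Consider one run of $\mathrm{Pass}_j(v,n)$ with $j\ge1$. Let $g\ge0$ be any function on prefixes such that $g(u)$ is the $q(\cdot\mid u)$-average of $g$ over the children of $u$. Both $V$ and the function in Definition 4.1 have this property. Assume $z=g(v)>0$, and put

$$Y_{|v|}=z,\qquad Y_t=\sum_{u\in C_t}r(u)g(u).$$

Call depth $t$ *regular* if $|Y_i-z|\le\eta z$ for all $|v|\le i\le t$. Call a candidate *important* if $r(u)g(u)\ge\delta z$. Both properties are determined before the estimates at that depth are computed. A regular depth has at most $2/\delta$ important candidates.

**Lemma 4.3** (Pruning). *Let $F$ be the event that an important candidate at some regular depth $t<T$ has $\rho(u)<1$. The probability that $F$ does not occur and depth $T$ is not regular is at most $\eta$.*

*Proof.* We have $Y_{|v|+1}=z$, and thereafter

$$Y_{t+1}=\sum_{u\in C_t}\frac{\mathbf 1\{u\text{ is kept}\}}{\rho(u)}\,r(u)g(u).$$

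So $Y_t$ is a martingale when time $t$ reveals everything before the pruning coins at depth $t$. Stop it at the first depth that is irregular or has an important candidate with $\rho(u)<1$.

Before stopping, only unimportant candidates contribute variance, and they have $\rho(u)\ge1/4$. Each increment therefore has conditional variance at most $3\delta zY_t\le6\delta z^2$. On the event in the lemma, the stopped value differs from $z$ by more than $\eta z$. Chebyshev's inequality bounds this probability by $6T\delta/\eta^2=\eta$. □

The budgets are designed to pay for the entry rates in Lemma 4.2. The update rules give

$$\frac{b(u)}{r(u)}=n+\ell\sum_{v\preceq u'\preceq u}\frac1{r(u')}. \tag{5}$$

If $u$ is at a regular depth, each $u'$ in this sum has $r(u')g(u')\le2z$. If $u$ is also important, it follows that

$$\frac{nz}\ell+\sum_{v\preceq u'\prec u}g(u')\ \le\ \frac{2z}\ell\cdot\frac{b(u)}{r(u)}\ \le\ \frac{2\,b(u)\,g(u)}{\delta\ell}. \tag{6}$$

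**Lemma 4.4** (Detection). *Suppose $v$ has a $(\Lambda^j,\lambda)$-excursion of yield $z>0$, and $n\ge\lambda\Lambda^j/z$. Then $\mathrm{Est}_j(v,n)\ge z/(2Tm)$ with probability at least $1-2^{-m}$.*

*Proof.* If $v$ is complete, (E3) gives $w(v)\ge z$. Otherwise it suffices to show that one pass returns at least $z/(2T)$ with probability at least $1/2$. We use induction on $j$.

For $j=0$, (E1) and (E3) show that $\min\{w,\lambda\}$ has mean $\bar z\ge z$ under $q(\cdot\mid v)$. Its variance is at most $\lambda\bar z$. By Chebyshev's inequality, the mean of at least $8\lambda/z$ samples is at least $\bar z/2$ with probability at least $1/2$.

Now let $j\ge1$, put $\ell=\Lambda^j$, and take $g$ from the excursion. Let $u$ be an important candidate at a regular depth. By Lemma 4.2, the bound $\lambda\le nz/\ell$, and (6), it has an $(\ell/\Lambda,\lambda')$-excursion with

$$\lambda'\le\frac{2b(u)g(u)}{\delta\ell},\qquad \text{yield}\ \ge\ \frac{g(u)}\Lambda.$$

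The induction hypothesis requires a budget of at most $2b(u)/\delta$, and the algorithm supplies $8b(u)/\delta$. Hence, except with conditional probability $2^{-m}$,

$$s(u)\ge\frac{r(u)g(u)}{2Tm\Lambda}\ge\frac{\delta z}\Gamma.$$

The probability that this fails for any such candidate is at most $(2T/\delta)2^{-m}\le\eta$.

Suppose there is no such failure. Either some $S_t$ exceeds $z$, or every such candidate has $Ks(u)/S_t\ge K\delta/\Gamma\ge1$, so that $F$ does not occur. In the second case, outside the event in Lemma 4.3, we have $S_T\ge Y_T\ge z/2$, because $w\ge g$ on complete sequences. So with probability at least $1-2\eta\ge1/2$, some $S_t$ is at least $z/2$. The pass then returns at least $z/(2T)$. □

### 4.4 Proof of Theorem 4.1

Consider the outermost pass, with $g=V$, $z=Z$ and $\ell=\Lambda^k\ge\tau$. We first bound $\Pr[F]$. Let $u$ be an important candidate at a regular depth $t<T$. If $\pi(u)=1$, it is the only candidate and $\rho(u)=1$. Otherwise Lemma 4.1 gives an $(\ell/\Lambda,\lambda_u)$-excursion at $u$ of yield at least $(1-\pi(u))V(u)/(2\Lambda)$. There are two cases.

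*Case $\pi(u)\le1/2$.* The yield is at least $V(u)/(4\Lambda)$. By (6), $\lambda_u\le2b(u)V(u)/(\delta\ell)$. The budget required by Lemma 4.4 is thus at most $8b(u)/\delta$. Except with probability $2^{-m}$,

$$s(u)\ge r(u)V(u)/\Gamma\ge\delta Z/\Gamma. \tag{7}$$

*Case $\pi(u)>1/2$.* Now $\lambda_u\le2(1-\pi(u))V(u)$. The required budget is at most $4\ell$, which is less than $8b(u)/\delta$. Since $r(u)\ge q(u)$, except with probability $2^{-m}$,

$$s(u)\ge\frac{q(u)(1-\pi(u))V(u)}{4Tm\Lambda}\ge\frac{Z(1-\pi(u))}\Gamma. \tag{8}$$

Each of the following three statements fails with probability at most $\eta$.

1. The applicable bound, (7) or (8), holds for every candidate considered above. This is the same union bound as before.
2. Every depth has $S_t\le TZ/\eta$. This follows from Proposition 4.1 and Markov's inequality.
3. At every depth having a prefix $u$ with $\pi(u)>1/2$, the scores of all other candidates sum to at most $TZ(1-\pi(u))/\eta$. There is at most one such $u$ at each depth, and this sum has mean $Z(1-\pi(u))$, so Markov's inequality applies again.

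Suppose all three hold. In the first case $s(u)/S_t\ge\delta\eta/(\Gamma T)=1/K$. In the second case $s(u)/S_t\ge1/(1+\Gamma T/\eta)\ge1/K$. Either way $\rho(u)=1$, so $\Pr[F]\le3\eta$. Since $S_T=Y_T$, Lemma 4.3 gives

$$\Pr[S_T<(1-\eta)Z]\le4\eta.$$

Finally, put $\xi(x)=s(x)\mathbf 1\{x\in C_T\}/Z$ and $\Xi=\sum_x\xi(x)=S_T/Z$. Proposition 4.1 gives $\mathbb E\xi(x)=\pi(x)$ and $\mathbb E\Xi=1$. The output law $\hat\pi$ satisfies $\hat\pi(x)\ge\mathbb E[\xi(x)/\max\{1,\Xi\}]$. Therefore

$$\sum_x(\pi(x)-\hat\pi(x))_+\le\mathbb E(\Xi-1)_+=\mathbb E(1-\Xi)_+\le\eta+4\eta=\varepsilon.\qquad□$$

## 5 No Free Lunch When the Chain Mixes

We now give models on which Power Sampling mixes quickly and restricted samplers do poorly. Fix $\alpha>1$. Constants in this section may depend on $\alpha$. An algorithm *succeeds* on a family if, on every member, its output is within total variation distance $1/3$ of the annealed distribution.

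### 5.1 Constructing Models and Bounding Their Mixing Times

Let $\gamma=2^{\alpha-1}$. Given $W:\{0,1\}^h\to[1,\gamma^L]$ with $L\ge1$ an integer, define a model $p_W$ of length $T=h+L$. It first emits a uniform *head* $y\in\{0,1\}^h$. It then emits $e(y)=\lceil\log_\gamma W(y)\rceil$ forced zeros, followed by $L-e(y)$ uniform bits.

Every next-bit distribution is uniform on its support, so $q=p_W$ at every temperature. After rescaling, $w=\gamma^{e(y)}$, and hence $W\le w\le\gamma W$. A rollout reveals nothing about $W$ beyond its value at that rollout's head.

The Dirichlet form of the Power Sampling chain, multiplied by $Z$, is

$$\mathcal E(f)=\frac1{2T}\sum_{|v|<T}\frac1{q(v)}\sum_{x,x'\in v}q(x)q(x')\min\{w(x),w(x')\}\,(f(x)-f(x'))^2.$$

Write $f_H$ and $\mathrm{Var}_H f$ for the mean and variance under $q(\cdot\mid H)$. Suppose $C\subseteq H\subseteq v$, where $|v|<T$ and $w\ge\theta$ on $H$. Keeping only the terms for $v$ with $x,x'\in H$ gives

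$$\theta\,q(C)(f_C-f_H)^2\ \le\ \theta\,q(H)\,\mathrm{Var}_Hf\ \le\ \frac{T\,\mathcal E(f)}{q(H\mid v)}. \tag{9}$$

The chain is reversible and has nonnegative spectrum. To see the latter, let $H_{v,\theta}=v\cap\{w>\theta\}$ and write the minimum as an integral over $\theta$. Then

$$\mathcal E(f)=\frac1T\sum_{|v|<T}\int_0^\infty q(H_{v,\theta})\,q(H_{v,\theta}\mid v)\,\mathrm{Var}_{H_{v,\theta}}f\,d\theta\le\mathbb E_q[wf^2].$$

We use the standard bound $t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\min_x\pi(x))\rceil$ for reversible chains, where $t_{\rm rel}$ is the inverse absolute spectral gap (Levin & Peres, 2017, Theorem 12.4). Here $\min_x\pi(x)\ge2^{-\alpha T}$. Therefore

$$\min_c\mathbb E_q[w(f-c)^2]\le A\,\mathcal E(f)\ \text{ for all }f\quad\Longrightarrow\quad t_{\rm mix}=O(AT). \tag{10}$$

### 5.2 Few Rounds Are Not Enough

**Theorem 5.1.** *For every $h\ge1$ there is a family of models of length $T=\Theta(h)$ on which Power Sampling mixes in $O(T^3)$ steps. Any algorithm that succeeds on this family in $R$ rounds uses at least $\frac13\,2^{\lfloor h/(R+1)\rfloor}-1$ expected rollouts on some member.*

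Taking $R=1$ covers best-of-N at any temperature and with any selection rule.

*Proof.* Let $\beta$ be the smallest integer power of $\gamma$ that is at least $4$. For a secret $\sigma\in\{0,1\}^h$, take $W(y)=\beta^{|y\wedge\sigma|}$ and $L=h\log_\gamma\beta$. Then $w=W$. Let $H_j$ be the prefix $\sigma_{\le j}$, and put $M_j=(\beta/2)^j$. Since $M_{j+1}\ge2M_j$,

$$\pi(H_h)=\frac{M_h}{M_h+\frac12\sum_{j<h}M_j}\ge\frac23.$$

Apply (9) with $H=v=H_j$ and $\theta=\beta^j$. This gives $M_j\mathrm{Var}_{H_j}f\le T\mathcal E(f)$ and $M_j(f_{H_{j+1}}-f_{H_j})^2\le2T\mathcal E(f)$. Summing a geometric series yields $M_j(f_{H_j}-f_{H_h})^2\le24T\mathcal E(f)$. As $w\le\sum_j\beta^j\mathbf 1_{H_j}$,

$$\mathbb E_q[w(f-f_{H_h})^2]\le25(h+1)T\,\mathcal E(f).$$

The mixing bound follows from (10).

Now choose $\sigma$ uniformly and put $d=\lfloor h/(R+1)\rfloor$. The random head bits of a rollout do not depend on $\sigma$, so we may count them among the algorithm's coins. Treat the output as one more query, made in round $R+1$. Call round $i$ *lucky* if one of its heads agrees with $\sigma$ on the first $id$ bits.

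The event that no round before $i$ is lucky is determined by the coins and $\sigma_{\le(i-1)d}$. On that event, so are the queries in round $i$. Each of them therefore makes the round lucky with conditional probability at most $2^{-d}$. With $N$ expected rollouts, some round is lucky with probability at most $(N+1)2^{-d}$. A successful algorithm outputs the head $\sigma$ with probability at least $1/3$, and doing so makes round $R+1$ lucky. □

### 5.3 One Pass Costs a Square

An algorithm is *left-to-right* if it runs in stages $t=0,\dots,T$ and outputs one of its rollouts, subject to two rules. Every rollout in stage $t$ starts from a prefix of length $t$. For $t\ge1$, that prefix extends one from which a rollout was started in stage $t-1$. Any amount of adaptivity is allowed within a stage.

This class includes beam searches and particle filters whose scores are computed from prefix probabilities and rollouts. It also includes Algorithm 1 with $k=1$.

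**Theorem 5.2.** *For arbitrarily large $\tau$ there is a family of models of length $T=\Theta(\log\tau)$ on which Power Sampling mixes within $\tau$ steps, with the following properties.*

*(a) Every successful left-to-right algorithm uses $\Omega(\tau^2/\log^{10}\tau)$ expected rollouts on some member.*

*(b) Every successful algorithm uses $\Omega(\tau/\log^5\tau)$ expected rollouts on some member.*

On these models Theorem 4.1 gives $\tau^2\,\mathrm{polylog}\,\tau$ rollouts for a left-to-right algorithm. For each fixed $k$ it gives $\tau^{1+1/k}\,\mathrm{polylog}\,\tau$ rollouts with nesting.

*Proof.* Let $d$ be large, $D=2^d$, $h=3d$ and $L=\lceil3d/(\alpha-1)\rceil$. Write a head as $(a,c)$, with $|a|=d$ and $|c|=2d$. Let $W_0(a,c)=2^j$, where $j$ is the number of leading ones in $c$.

Choose secrets $a^*,b^*\in\{0,1\}^d$, with $b^*$ beginning in $0$. Define the disjoint prefixes

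$$P=a^*1^{2d},\qquad G=a^*b^*.$$

Set $W=D^3$ on $J=P\cup G$, and $W=W_0$ elsewhere. The chain can identify $a^*$ by climbing to $P$, and then return to search for $b^*$. A left-to-right algorithm must pass $b^*$ before it can make that climb.

We have $\mathbb E_qW_0=d+1$, $D^3q(P)=1$ and $D^3q(G)=D$. Thus $\pi(G)\ge D/(D+\gamma(d+2))\ge0.9$.

*Mixing time.* Put $\Delta=DT\mathcal E(f)$, and let $H_{a,j}$ be the prefix $a1^j$ for $0\le j\le2d$. On this prefix $w\ge2^j$, and $2^jq(H_{a,j})=1/D$. Also $q(J\mid a^*)\ge1/D$. Inequality (9) gives

$$\mathrm{Var}_{H_{a,j}}f\le\Delta,\qquad D^3q(J)\,\mathrm{Var}_Jf\le\Delta.$$

It also gives $(f_C-f_H)^2\le2\Delta$ for each of the following inclusions $C\subset H$:

- $H_{a,0}$ in the whole space;
- $H_{a,j+1}$ in $H_{a,j}$;
- $P=H_{a^*,2d}$ in $J$.

Every $H_{a,j}$ is joined to $J$ by at most $4d+3$ such links. Hence $(f_{H_{a,j}}-f_J)^2\le2(4d+3)^2\Delta$. Since $w\le\gamma\big(\sum_{a,j}2^j\mathbf 1_{H_{a,j}}+D^3\mathbf 1_J\big)$, we obtain

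$$\mathbb E_q[w(f-f_J)^2]=O(d^3\Delta).$$

By (10), the chain mixes within $\tau=\Theta(Dd^5)$ steps.

*Part (a).* Choose the secrets uniformly, and suppose the expected cost is at most $N$ on every member. Using the same coins, run the algorithm on $p_{W_0}$ for at most $D^2/20$ rollouts. This reference run is independent of the secrets. It agrees with the true run until a rollout lands in $J$.

Consider a reference rollout in a stage $t\le2d$. It lies in $G$ with probability at most $2/D^2$. To lie in $P$ it must start with $a^*$, and its last $d$ head bits, which are freshly sampled, must all be ones. This has probability $1/D^2$. So except with probability $3/20$, none of these rollouts lies in $J$.

Suppose this holds and the true run makes at most $D^2/20$ rollouts. Then the two runs agree through stage $2d$, and no rollout in that stage starts from $a^*b^*$. By the left-to-right rule, no later rollout lies in $G$ either. Markov's inequality now gives

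$$\Pr[\text{output}\in G]\le\frac3{20}+\frac{20N}{D^2}.$$

Success requires this probability to be at least $0.9-1/3$, so $N\ge D^2/50$.

*Part (b).* Use a reference run of at most $D/10$ rollouts. Each of its rollouts, and its output, starts with $a^*$ with probability $1/D$. The same coupling gives $\Pr[\text{output}\in G]\le1/10+1/D+10N/D$, so $N=\Omega(D)$. □

## 6 Discussion

We have shown that whenever a suffix-resampling chain mixes, its target can be sampled by scoring and pruning prefixes in a number of rounds independent of the mixing time. The structure that such a chain exploits is therefore available to batched rollouts. Best-of-N from the empty prefix can miss this structure entirely. One left-to-right pass captures it at a quadratic cost, and nesting brings the exponent arbitrarily close to one.

The proof also gives a simple necessary condition for mixing. Apply Lemma 4.1 with $\ell=1$ to a prefix with $1/4\le\pi(u)\le3/4$. Conditions (E1) and (E3) yield

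$$\sum_x\min\{\pi(x\mid u),\,q(x\mid u)\}\ge\frac1{24\tau}.$$

If the proposal and target have exponentially small overlap after even one such undecided prefix, no choice of cut rule or acceptance rule mixes quickly.

Our results have three main limitations. First, they concern convergence to the target. They do not explain the accuracy of short, blockwise runs, which is the regime observed in practice (Talwar et al., 2026), or the effect of normalizing surprisal by length. Second, the polynomial factors in $T$ are large, and the saving in rounds appears only when $\tau$ exceeds $3T^k$. We report no experiments and make no claim of a practical speedup. Third, we do not know whether $\tau\cdot\mathrm{poly}(T)$ rollouts and $\mathrm{poly}(T)$ rounds can always be achieved together.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.
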